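# End-to-End Learning-NUM: Square-Root Regret from Feedback Timing in Feed-Forward FIFO Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Learning-NUM problem of Fu and Modiano, the utility functions are unknown and the utility of a job is revealed only when the network delivers it. Existing policies are run by an operator who reads the queues and controls the traffic, and they treat the feedback delay as an obstacle. We show that the delay can replace the operator.

We consider wired feed-forward fluid networks whose links are shared FIFO queues with i.i.d. rates, bounded above and away from zero. Each user has an unknown nondecreasing, concave, Lipschitz utility. It sees only the delivery times of its own jobs and zero-length markers, and one utility value with bounded noise per delivered job. We give a policy that each user runs separately, with no knowledge of the network. Its regret over a known horizon $T$ is $O(\sqrt T\log^8T)$, with a constant that depends on the network. Under noise the exponent is optimal, even for centralized policies. Without the delivery times, uncoordinated users suffer linear regret in the worst case.

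## 1 Introduction

Network Utility Maximization (NUM) was conceived as a theory of decentralized control. Users respond to congestion signals, and together they maximize total utility [1]. The classical theory assumes that each user knows its own utility function.

Fu and Modiano [2] removed this assumption. In their Learning-NUM framework, the value of a job is observed only after the job has crossed the network. They proved $\tilde O(T^{3/4})$ regret for exact observations, and asked whether $\sqrt T$ is attainable and what happens under noise. The journal version obtains $\tilde O(T^{7/8})$ under noise. They later reached $\tilde O(\sqrt T)$ under noise for one-hop bipartite systems [3]. Other work treats non-stationary multi-hop networks [4] and unobserved Markovian channels [5]. All of these policies need a controller that sees queue lengths and makes routing or scheduling decisions.

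In this paper we ask whether learning needs such a controller. Each link is a plain FIFO queue shared by all traffic. A user does not know the topology, the link rates or the number of other users, and receives no messages from links or other users. It learns about the rest of the system only from *when* its feedback arrives.

We prove that this suffices for $\tilde O(\sqrt T)$ regret with noisy observations in every wired feed-forward network with bounded, positive i.i.d. link rates. The utilities need not be smooth or strictly concave. Users may have several routes, and the optimal link prices need not be unique. This answers both questions of [2] for these networks, with much less information and control. Unlike [2], we do not cover wireless interference or route sets with cyclic link dependencies.

Using delay as a price is an old idea [6, 7], and PCC Vivace applies online learning to a prescribed function of rate, delay and loss [8]. Standard multi-link analyses, such as the passivity framework of [9], let every link see the source rates and let every user see a sum of link prices. Walton [10] treats actual queueing networks, in equilibrium and with known utilities.

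Those simplifications are not available here. With random link rates, square-root regret can force queues of length $\tilde\Omega(\sqrt T)$ inside the network (Theorem 1). When such queues oscillate, the average delay on a route can differ from the sum of its average link delays by a constant fraction (Section 4.3.4). To our knowledge, no regret bound was known for end-to-end learning under these dynamics.

Our main observation is that this pricing error is a signed area, controlled by the squared 2-variation of the queue lengths. We bound that variation by the variation of variables held at the sources. We then add hysteresis at the sources, which contributes a term of the same form and the opposite sign.

Several ingredients come from elsewhere. The source update is modelled on Douglas–Rachford splitting [11], and the hysteresis elements are classical stop operators [12]. The area estimate uses Young's argument [13]. One step adapts the induction behind oscillation inequalities for reflected processes [14]. The learner combines three-point tests for convex bandits [15] with adaptive refinement [16].

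Section 2 gives the model, and Section 3 gives limits on achievable performance. Section 4 presents and analyzes the policy. Section 5 describes applications and Section 6 concludes. The estimates on FIFO dynamics are proved in Appendix A.

## 2 Model and Problem Formulation

There are $M$ links, indexed by $j$, and $K$ users, indexed by $k$. User $k$ owns a finite nonempty set $\mathcal R_k$ of routes, indexed by $i$. A route is a nonempty sequence of links. The network is **feed-forward**: the links can be numbered so that every route visits them in increasing order. Let $A$ be the link–route incidence matrix.

### 2.1 Traffic Model and Network Dynamics

Slot $t\in\{0,\dots,T-1\}$ is the interval $[t,t+1)$. During it, link $j$ has rate $c_j(t)\in[c_-,c_+]$, where $c_->0$. The rate vectors are i.i.d. over slots, with mean $c$. Outside the horizon we put $c_j(t)=c_j$. The capacity region is
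$$\mathcal C=\{y\ge0:Ay\le c\}.$$

Traffic is fluid, and the network starts empty. Each link is a single work-conserving FIFO queue with content $Q_j(s)$. Whatever reaches link $j$ at time $s$ passes to its next link, or is delivered, at time $s+W_j(s)$, where
$$\int_s^{s+W_j(s)}c_j(u)\,du=Q_j(s).\tag{1}$$

In each slot, user $k$ creates one job of size $r_k(t)\in[0,B]$ and appends it to the FIFO send buffer of one of its routes. It also picks a sending rate $y_i(t)\ge0$ for each of its routes. An empty send buffer emits padding, which has no utility. A job is delivered when all of its data has been delivered.

At each integer time, a zero-length marker is sent on each route. Markers bypass the send buffer and wait at links like other traffic. Let $\tau_i(t)$ be the sending time of the latest marker delivered on route $i$ by time $t$.

### 2.2 Utility Model

Each $f_k:[0,B]\to\mathbb R$ is nondecreasing, concave and $L$-Lipschitz, with $f_k(0)=0$. A delivered job of size $r$ earns $f_k(r)$, and its owner observes $f_k(r)$ plus noise. The noise lies in $[-1,1]$. It has mean zero given the history up to and including the choice of the job, the noise of earlier jobs included.

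### 2.3 Problem Formulation

Let $\mathcal U$ be the total utility of the jobs delivered by time $T$. Define
$$OPT=\max\Big\{\sum_kf_k(r_k):\ y\in\mathcal C,\ \ r_k=\sum_{i\in\mathcal R_k}y_i\le B\Big\}.$$

**Definition 1 (Regret).** The regret of a policy is $\mathrm{Reg}(T)=T\cdot OPT-\mathbb E[\mathcal U]$.

**Definition 2 (End-to-end policy).** A policy is *end-to-end* if each user's decisions depend only on $T$, $B$, $L$, its private randomness, the slots in which its own jobs and markers were delivered, and its own utility observations.

**Remark.** Under any policy, the expected delivered work per slot lies in $\mathcal C$. Jensen's inequality then gives $\mathbb E[\mathcal U]\le T\cdot OPT$, as in [2, Theorem 1]. So $\mathrm{Reg}(T)$ also bounds the loss against the best centralized policy that knows all utilities and statistics.

## 3 Limits on Achievable Performance

The following theorem shows that $\sqrt T$ is the right target, that reaching it can require long delays, and that timing information is needed. Parts (a) and (b) use standard arguments.

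**Theorem 1.** Let $B=L=1$.

(a) On one link of constant rate 1 with two users, every policy, even a centralized one, has regret at least $\sqrt T/32$ for some linear utilities with Bernoulli observations.

(b) Let one user with $f(r)=r$ cross two links. The first has rate 1, and the second has rate $\frac12$ or $\frac32$ with equal probability. For every policy and every $d\ge1$,
$$\mathbb E\,\#\{t<T:Q_2(t)\le d\}\le32\,d\,\mathrm{Reg}(T).$$

(c) Change the model so that utilities are observed immediately and deliveries are not reported. Then, for even $T$, every end-to-end policy on the network of (a) has regret at least $T/8$ for some linear utilities.

*Proof.* (a) Take $f_1(r)=r/2$ and $f_2(r)=(\frac12\pm\epsilon)r$, with $\epsilon=1/(8\sqrt T)$. Let $D\in[0,T]$ be the delivered work of user 2. The two regrets are at least $\epsilon(T-\mathbb E_+D)$ and $\epsilon\,\mathbb E_-D$. Each observation of user 2 contributes at most $32\epsilon^2$ to the relative entropy. By Pinsker's inequality, $\mathbb E_+D-\mathbb E_-D\le T/2$. The regrets therefore sum to at least $\epsilon T/2$.

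(b) Let $u_j(t)$ be the capacity that link $j$ leaves unused in slot $t$. Then
$$Q_2(t+1)=Q_2(t)+1-c_2(t)-u_1(t)+u_2(t).$$
Counting the output of link 2 in two ways gives
$$\mathbb E\Big[Q_2(T)+\sum_tu_1(t)\Big]=\mathbb E\sum_tu_2(t)\le\mathrm{Reg}(T).$$
Let $\varphi(q)=q^2/(4d)$ for $|q|\le2d$, and $\varphi(q)=|q|-d$ otherwise. This function is convex and 1-Lipschitz, so
$$\mathbb E[\varphi(Q_2(t+1))-\varphi(Q_2(t))]\ge\frac{\mathbb P(Q_2(t)\le d)}{16d}-\mathbb E[u_1(t)+u_2(t)].$$
Sum over $t$ and use $\varphi(q)\le|q|$.

(c) Take $f_1(r)=r/2$, and let $D$ be the data sent by user 1 before time $T/2$. Its law does not depend on $f_2$. If $f_2=0$, the loss is at least $\frac12(T/2-D)^+$. If $f_2(r)=r$, then either the link serves all of $D$, or it delivers no data that user 2 creates from time $T/2$ on. The loss is then at least $\frac12\min(D,T/2)$. The two regrets sum to at least $T/4$. ∎

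In (a), an informed policy earns exactly $T\cdot OPT$. The bound therefore also holds against the best dynamic policy.

## 4 End-to-End Learning Policy

Each user runs a pacing algorithm, which turns delays into prices, and a learning algorithm, which turns prices into job sizes. The parameters are
$$\ell=\lceil\log_2T\rceil,\qquad V=\ell\sqrt T,\qquad S=\ell^5V,\qquad H=\ell S,\qquad r_0=B2^{-\ell}.$$

### 4.1 The Pacing Algorithm

The variable $q_i$ records the scaled surplus of created work over sent data. The variables $s_{i,m}$ follow $q_i$ but saturate at different amplitudes. They supply the hysteresis.

**Algorithm 1 (route $i$).** Start with $q_i=s_{i,1}=\dots=s_{i,\ell}=0$. In slot $t$:

1. Set $p_i=(t-\tau_i(t))/V$ and $z_i=q_i+\frac1\ell\sum_{m=1}^\ell s_{i,m}$.
2. Send at rate $y_i=[z_i-p_i]^+$.
3. Obtain a nominal load $x_i$ from Algorithm 2.
4. Add $(x_i-y_i)/S$ to $q_i$ and to every $s_{i,m}$. Then project each $s_{i,m}$ onto $[-2^{-m},2^{-m}]$.

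The *price* of route $i$ in this slot is
$$\pi_i=\ell\,(z_i-2y_i+x_i).$$

### 4.2 The Learning Algorithm

The user covers $[r_0,B-r_0]$ by dyadic intervals, called *cells*. The initial cells are $[2^{-m-1}B,2^{-m}B]$ for $1\le m<\ell$, together with their mirror images about $B/2$.

A cell $I$ with midpoint $\mu$ and length $h$ has three test sizes: $\mu-h$, $\mu$ and $\mu+h$. They lie in $[h/2,B]$, and this remains true for cells obtained by halving.

Suppose $n\ge1$ jobs drawn from $I$ have been delivered. For a test size $u$, let $\hat f(u)$ be the average over these jobs of
$$\frac{(\text{observed utility})\cdot\mathbf 1\{\text{size}=u\}}{\text{probability that this job was given size }u}.$$
The curvature and slope estimates are
$$\hat\gamma_I=2\hat f(\mu)-\hat f(\mu-h)-\hat f(\mu+h),\qquad \hat g_I=\frac{\hat f(\mu+h)-\hat f(\mu-h)}{2h}\pm\frac{\ell}{h\sqrt n}.$$
The sign is $+$ for cells left of $B/2$ and $-$ for the others, and $\hat g_I$ is then projected onto $[0,L]$. When $n=0$, put $\hat\gamma_I=0$, with $\hat g_I=L$ on the left and $\hat g_I=0$ on the right. Let $\hat g(\cdot)$ be the resulting step function.

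**Algorithm 2 (user $k$).** In slot $t$:

1. Replace each cell with $n\hat\gamma_I\ge H$ by its two halves, which start with no data.
2. For $x>0$, let $\pi(x)$ be the unique solution of $\sum_{i\in\mathcal R_k}[2y_i-z_i+\pi/\ell]^+=x$.
3. Choose $x^k\in[r_0,B-r_0]$ to maximize $\int_{r_0}^{x^k}(\hat g(u)-\pi(u))\,du$. Set $\pi^k=\pi(x^k)$ and $x_i=[2y_i-z_i+\pi^k/\ell]^+$.
4. Let $I_t$ be the cell containing $x^k$. If $x^k$ is an endpoint of two cells, choose between them at random so that $\mathbb E\,\hat g_{I_t}=\pi^k$.
5. Draw the job size from the test sizes of $I_t$. Give probability $\frac14$ to $\mu$, and probabilities $\frac38\pm\frac{x^k-\mu}{2h}$ to $\mu\pm h$. Independently, assign the job to route $i$ with probability $x_i/x^k$.

The function $\pi(\cdot)$ is continuous. At a shared endpoint, the first-order conditions of Step 3 place $\pi^k$ between the two slopes, so Step 4 is well defined. Write $\mathbb E_t$ for expectation over Steps 4 and 5. The first-order conditions also give
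$$\mathbb E_t[\hat g_{I_t}]\,(r-x^k)\le\pi^k(r-x^k)\qquad\text{for all }r\in[r_0,B-r_0].\tag{2}$$
Finally, they give $\pi^k\le L$ unless $x^k=r_0$. Hence
$$0\le x_i\le B,\qquad x_i\le\max\{r_0,\ 2y_i-z_i+L/\ell\}.\tag{3}$$
The job size has mean $x^k$, and each test size has probability at least $1/8$.

### 4.3 Policy Analysis

**Theorem 2.** Consider any feed-forward FIFO network and any utilities as in Section 2. If every user runs Algorithms 1 and 2, then for all $T\ge4$,
$$\mathrm{Reg}(T)\le C\sqrt T\log^8T.$$
For $T\ge C$, with probability at least $1-1/T$, the same bound holds for $T\cdot OPT-\mathcal U$ and all link queues stay below $C\sqrt T$. The constant $C$ depends only on the routes, $c$, $c_-$, $c_+$, $B$ and $L$.

**Remark.** The constant is uniform over utility functions, but it can be very large. We have not optimized it or the power of the logarithm.

Below, $C$ and $O(\cdot)$ denote constants of this kind, which may change between occurrences. We may assume that $T$ exceeds any such constant. We write $|\cdot|$ for the Euclidean norm, $\Delta$ for an increment, and $\operatorname{osc}_Ja=\sup_{s,t\in J}|a(t)-a(s)|$. The **2-variation** $\|a\|$ of a path is defined by
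$$\|a\|^2=\sup_{t_0<\dots<t_n}\sum_m|a(t_{m+1})-a(t_m)|^2.$$

Let $y^\circ$ attain $OPT$, and put $r_k^\circ=\sum_{i\in\mathcal R_k}y_i^\circ$. Let $\mathcal B(t)$ be the total size of the jobs created but not delivered by time $t$. We first split the loss into three parts.

**Lemma 1.**
$$T\cdot OPT-\mathcal U\le\underbrace{L\,\mathcal B(T)}_{\text{queueing}}+\underbrace{\sum_{t,i}\pi_i(y_i^\circ-x_i)}_{\text{pricing}}+\underbrace{\sum_{t,k}\big[f_k(r_k^\circ)-f_k(r_k(t))-\pi^k(r_k^\circ-x^k)\big]}_{\text{utility}}.$$

*Proof.* The undelivered jobs are worth at most $L\mathcal B(T)$. For $i\in\mathcal R_k$ we have $\pi_i\ge\pi^k$, with equality when $x_i>0$. Thus $\pi^k(r_k^\circ-x^k)\le\sum_{i\in\mathcal R_k}\pi_i(y_i^\circ-x_i)$. ∎

Put $N_j(t)=\int_0^t(c_j(u)-c_j)\,du$. By Hoeffding's inequality and a union bound over integer times, with probability $1-O(T^{-2})$,
$$|N_j(t)-N_j(s)|\le\ell\sqrt{|t-s|}\qquad\text{for all }j\text{ and all real }s,t.\tag{4}$$
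We work on this event. The uses of Azuma's inequality below remove further events of total probability $O(T^{-2})$.

#### 4.3.1 Queueing Regret

**Proposition 1.** Assume (4). For any loads satisfying (3), we have $Q_j\le C\sqrt T$ and $0\le y_i\le z_i\le B+2$ throughout the horizon.

The proof is in Appendix A.4.

It follows that $|q_i|\le B+3$, so all partial sums of $x_i-y_i$ are $O(S)$. The work added to send buffer $i$ in a slot has conditional mean $x_i$. By Azuma's inequality, its partial sums are within $V$ of those of $x_i$. The net input of the buffer over any interval is therefore $O(S)$, and so is its content. At most one job per route is partly delivered. Hence
$$\mathcal B(t)\le CS\qquad\text{for all }t\le T.\tag{5}$$

#### 4.3.2 Pricing Regret

The next lemma says that raw delays are valid prices, up to an error measured at the sources. It is proved in Appendix A.5.

**Lemma 2.** Under the assumptions of Proposition 1,
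$$\sum_tp(t)\cdot(y^\circ-y(t))\le C\ell^3V\,(1+\|z\|^2).$$

The hysteresis cancels the term in $\|z\|^2$.

**Proposition 2.** Under the assumptions of Proposition 1, $\sum_{t,i}\pi_i(y_i^\circ-x_i)\le C\ell S$.

*Proof.* Fix a route and drop its index. Put $d=x-y=S\Delta q$. Expanding the product gives
$$\frac\pi\ell\,(x-y^\circ)=(z-y)(y-y^\circ)+d\,(z-y^\circ)+d^2.$$
The first term on the right is at least $p(y-y^\circ)$. Indeed, $z-y=p$ when $y>0$, and $z\le p$ when $y=0$.

Since $|\Delta z|\le2|d|/S$, we have $d\,z(t)+d^2\ge d\,z(t+1)$. Also $\sum_td\,y^\circ=Sq(T)y^\circ\le CS$. Therefore
$$\frac1\ell\sum_t\pi\,(x-y^\circ)\ge\sum_tp\,(y-y^\circ)+S\sum_t\Delta q(t)\,z(t+1)-CS.\tag{6}$$

Any sequence with $a(0)=0$ satisfies $\sum_t\Delta a(t)\,a(t+1)\ge0$. Moreover, $q-s_m$ moves only when the projection is active. In that case $s_m(t+1)=\pm2^{-m}$, with the sign of the move. Writing $\Delta q=\Delta s_m+\Delta(q-s_m)$, we obtain
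$$\sum_t\Delta q(t)\,z(t+1)\ge\frac{\mathcal D}\ell,\qquad\text{where }\ \mathcal D=\sum_{m=1}^\ell2^{-m}\sum_t|\Delta(q-s_m)(t)|.\tag{7}$$

We claim that $\|z\|^2\le C(1+\mathcal D)$. Consider an increment of $q$, over any interval, of absolute size $a\ge4\cdot2^{-\ell}$. Take the least $m\ge1$ with $4\cdot2^{-m}\le a$. Then $a\le C2^{-m}$, and $q-s_m$ moves by at least $a/2$ on that interval. So $a^2$ is at most $C$ times the interval's contribution to $\mathcal D$. The squares of the smaller increments in a partition sum to at most $16/T$. Thus $\|q\|^2\le C(1+\mathcal D)$.

Next suppose that $t_1<t_2$ and $s_m(t_2)>s_m(t_1)$. After the last time in $[t_1,t_2]$ at which $s_m\le s_m(t_1)$, the projection never pushes $s_m$ upward. Hence $s_m(t_2)-s_m(t_1)\le\operatorname{osc}_{[t_1,t_2]}q$. Decreases are symmetric. So $\|s_m\|\le\|q\|$ and $\|z\|\le2\|q\|$, which proves the claim.

Now sum (6) over the routes and apply Lemma 2:
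$$\frac1\ell\sum_{t,i}\pi_i(x_i-y_i^\circ)\ge\Big(\frac S{C\ell}-C\ell^3V\Big)\|z\|^2-CS.$$
The coefficient in parentheses is positive because $S=\ell^5V$. ∎

Proposition 2 uses nothing about the learner except (3). It therefore applies to any rule for choosing loads that respects (3).

#### 4.3.3 Utility Regret

**Proposition 3.** With probability $1-O(T^{-2})$, the utility term in Lemma 1 is at most $C\ell H$.

*Proof.* Fix a user and drop its index. Let $r$ be the point of $[r_0,B-r_0]$ nearest to $r^\circ$. Proposition 1 gives $|\pi|\le C\ell$, so replacing $r^\circ$ by $r$ costs $O(\ell)$ in total. For each cell, define
$$\gamma_I=2f(\mu)-f(\mu-h)-f(\mu+h)\in[0,Lh],\qquad g_I=\frac{f(\mu+h)-f(\mu-h)}{2h}\in[0,L].$$

*Estimation.* Fix a cell, a test size and a route. List the jobs of that cell on that route in order of creation. Their centered contributions to $\hat f$ are bounded martingale differences. By FIFO, the delivered jobs form an initial segment of the list.

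Apply Azuma's inequality to all such segments and to all $O(T)$ dyadic cells of length at least $r_0$, and sum over routes. This gives $|\hat f-f|\le\ell/\sqrt n$ at all test sizes and times. Consequently,
$$|n\hat\gamma_I-n\gamma_I|\le H/2,\qquad h\,|\hat g_I-g_I|\le\min\{Lh,\ 2\ell/\sqrt n\}.$$
Also $\hat g_I\ge g_I$ to the left of $B/2$, and $\hat g_I\le g_I$ to the right. A cell can split only if $TLh\ge H/2$, so no cell shorter than $r_0$ arises.

*Delay.* Jobs drawn from $I$ have size at least $h/2$. By (5), at most $CS/h$ of them are outstanding at any time. Let $n_I$ be the total number of slots that use $I$. The splitting rule gives
$$n_I\gamma_I\le2H+CS\le3H,\qquad\text{and}\qquad n_I\gamma_I\ge H/2\ \text{ if }I\text{ is split}.\tag{8}$$
At the $m$-th use of $I$, at least $m-1-CS/h$ of its jobs have been delivered. Hence, for a constant $C_1$,
$$\sum_{t:I_t=I}h\,|\hat g_I-g_I|\le CS+4\ell\sqrt T\le C_1S.\tag{9}$$

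*One slot.* Given $I_t=I$, the job has mean utility $\bar f=f(\mu)+g_I(x-\mu)-\frac38\gamma_I$. Put $u_I=|r-\mu|/h$. By concavity, $f(r)-f(\mu)-g_I(r-\mu)$ is at most $\gamma_I/2$ if $u_I<1$, and at most $-\gamma_Iu_I/2$ if $u_I\ge1$. Therefore
$$f(r)-\bar f-\hat g_I(r-x)\le(g_I-\hat g_I)(r-x)+\begin{cases}\gamma_I,&u_I<1,\\-\gamma_Iu_I/8,&u_I\ge1.\end{cases}\tag{10}$$
Call the two terms on the right the slope term and the curvature term. By (2) and Azuma's inequality, it suffices to bound the sum of (10) over all slots, at an additional cost of $O(V)$.

*Summation.* For an initial cell on the left, $\hat g_I\ge g_I$ and $x\le2h$. Its slope term is thus at most $2h|\hat g_I-g_I|$. The right side is symmetric. By (9), the slope terms of all initial cells total $O(\ell S)$.

Charge the slope terms of every other cell to its parent. In a child of $I$, the distance $|r-x|$ is at most $2u_I+1$ times the child's length. So $I$ is charged at most $2C_1S(2u_I+1)$. There are three cases.

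- If $u_I\ge1$ and $I$ is split, then by (8) its charge and curvature terms total at most $(6C_1S-H/16)\,u_I\le0$.
- If $u_I\ge1$ and $I$ is not split, it has no charge and its curvature terms are nonpositive.
- If $u_I<1$, its charge and curvature terms total $O(H)$. There are at most two such cells of each length, hence at most $2\ell$ in all.

The sum is $O(\ell H)$. ∎

*Proof of Theorem 2.* Insert (5) and Propositions 2 and 3 into Lemma 1. With probability at least $1-1/T$, the loss is at most $C\ell H=C\ell^8\sqrt T$. Otherwise it is at most $T\cdot OPT$. The queue bound is Proposition 1. ∎

#### 4.3.4 Challenges Posed by FIFO Delays

Raw delays need not be additive over links, even on average. Take two links of constant rate 1 in series, each kept busy by its own local traffic. Vary that traffic so that
$$W_1(t)=V\big(1+\tfrac12\sin(t/V)\big),\qquad W_2(t+W_1(t))=V\big(1-\tfrac14\cos(t/V)\big).$$
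The required inflow rates $1+W_j'$ are positive.

Markers that cross both links wait $V$ on average at link 2. A change of variables shows that the time average of $W_2$ is only $15V/16$. The first queue bunches the markers so that they reach the second queue when it is long. The two-link route is thus overcharged by a fixed fraction for as long as the oscillation lasts. Lemma 2 bounds this effect, and the term $\mathcal D$ in (7) pays for it.

## 5 Applications

We revisit the three scenarios of [2], under the assumptions of Section 2.

### 5.1 Database Query

The database is one link. Clients attain $\tilde O(\sqrt T)$ regret from response times and noisy query values. The database does not report its backlog.

### 5.2 Job Scheduling

Each server is a link, and a dispatcher has one single-link route for each server it can reach. Dispatchers attain $\tilde O(\sqrt T)$ regret without seeing server queues or pooling their utility observations.

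### 5.3 Video Streaming

Any set of paths in a directed acyclic graph is feed-forward. If all paths are offered, $\mathcal C$ describes the full multicommodity capacity region. Up-down routes in trees and fat-trees are also feed-forward. On these wired networks, streams can learn their bit rates and their split across paths with $\tilde O(\sqrt T)$ regret over plain FIFO switches.

## 6 Conclusion and Future Directions

In wired feed-forward FIFO networks, the timing of feedback provides enough coordination to learn at the optimal worst-case rate in $T$, up to logarithms.

Two questions remain. The first is whether the result extends to cyclic link dependencies, since Lemmas 3 and 4 below both use the link order. The second is how the optimal end-to-end regret depends on the size of the network. Our analysis is asymptotic in $T$, and we have not evaluated the policy empirically.

## Appendix A. Proofs of Proposition 1 and Lemma 2

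### A.1 Preliminaries

In this appendix, time and data are measured in units of $V$, so rates are unchanged. A slot has length $\delta=1/V$, the horizon is $T'=T/V$, and $p_i(t)=t-\tau_i(t)$. With $\nu=\ell/\sqrt V$, we have from (4)
$$|N_j(t)-N_j(s)|\le\nu\sqrt{|t-s|},\qquad\nu^2T'=1,\qquad\nu^2=\ell^2\delta.$$

We treat $y$ and $z$ as step functions. The queues and $y,z,p$ are zero at negative times. Put $\lambda_j=Q_j/c_j$ and $Y_i(t)=\int_0^ty_i$. Let $\phi_{ij}(u)$ be the time at which traffic sent on route $i$ at time $u$ reaches link $j$, and let $\Phi_i(u)$ be its delivery time. Both are compositions of the continuous nondecreasing maps $s\mapsto s+W_j(s)$.

Let $\kappa\in(0,1)$ be a sufficiently small constant. The constants $C$ do not depend on $\kappa$. Let $\sigma$ be the first time at which some $\lambda_j$ reaches $\kappa$, or $T'$ if there is none. Until we prove that $\sigma=T'$, all statements concern times up to $\sigma$.

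Up to $\sigma$, all delays are at most $C\kappa$, so $p_i\le1/2$. In one slot,
$$\Delta z_i=\theta_i\,(x_i-y_i)/S\qquad\text{for some }\theta_i\in[1,2].\tag{11}$$
Since $y_i\le z_i^+$, the variable $z_i$ stays nonnegative. It decreases whenever $z_i>B+1$. Hence $0\le y_i\le z_i\le B+2$, and $z$ varies by at most $C\ell^{-5}$ in a unit of time.

All flow rates are thus bounded, so $Q_j$, $W_j$, $\phi_{ij}$ and $\Phi_i$ are $C$-Lipschitz. Equation (1) reads
$$Q_j(s)=c_jW_j(s)+N_j(s+W_j(s))-N_j(s),\tag{12}$$
and so $|W_j-\lambda_j|\le C\nu$. Consecutive markers are delivered $O(\delta)$ apart. At slot boundaries we therefore have
$$\Phi_i(\tau_i(t))=t+O(\delta),\qquad p_i(t)=\sum_{j\in i}W_j\big(\phi_{ij}(\tau_i(t))\big)+O(\delta).\tag{13}$$

### A.2 Queue Movement over Short Intervals

Let $m_0=2M+4$, and define
$$\omega(t)=\operatorname{osc}_{[t-m_0,t]}\lambda+\operatorname{osc}_{[t-m_0,t]}z+\nu.$$
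Note that $\omega(t)\le C\kappa$.

**Lemma 3.** For $t\le\sigma$, every coordinate of $Ay(t)-c$ is at most $C\omega(t)$. Moreover, for two times in $[t-2,t]$ at distance $u$,
$$|\Delta\lambda|\le C\psi(u),\qquad\text{where }\ \psi(u)=\omega(t)\,u+\nu\sqrt u+\nu^2.$$

*Proof.* Write $\omega=\omega(t)$. Call a function *regular* on an interval if its increments there satisfy a bound $C\psi$. We will use $\psi(C(u+\nu^2))\le C'\psi(u)$ and $\psi(1)\le3\omega$.

Put $J_j=[t-2(M-j)-2,\,t]$. By (12) and (13), $y=y(t)+O(\omega)$ on $J_0$. We show by induction on $j$ that $Q_j$ and $W_j$ are regular on $J_j$.

Let $J$ be $J_{j-1}$ with its first unit of time removed. Take $s_1<s_2$ in $J$ and a route $i$ through link $j$. Choose $u_1,u_2$ with $\phi_{ij}(u_1)=s_1$ and $\phi_{ij}(u_2)=s_2$. The upstream links have smaller indices, so their waiting times are regular. Composing them gives, for small $\kappa$,
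$$|\Delta s-\Delta u|\le C\psi(\Delta u)\le\tfrac12\Delta u+C\nu^2.$$
Hence $\Delta u\le2\Delta s+C\nu^2$, and then $|\Delta s-\Delta u|\le C\psi(\Delta s)$.

The arrivals of route $i$ at link $j$ during $[s_1,s_2]$ equal
$$Y_i(u_2)-Y_i(u_1)=y_i(t)\,\Delta s+O(\psi(\Delta s)).$$
So on $J$, the cumulative arrivals minus capacity at link $j$ have the form $\beta s+a(s)$, where $\beta=(Ay(t)-c)_j$ and $a$ is regular.

Over a unit interval, $Q_j$ rises by at least $\beta-C\omega$. Its oscillation is at most $c_j\omega$, so $\beta\le C\omega$. Now fix a large constant $C_2$.

If $\beta\ge-C_2\omega$, the net input is regular. So is $Q_j$, because an increment of a queue is bounded by the oscillation of its net input.

If $\beta<-C_2\omega$, the queue cannot stay positive for a unit of time, since it would fall by more than $c_j\omega$. It therefore vanishes at some $s_0$ in the first unit of $J$. For $s\ge s_0$,
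$$Q_j(s)=\max_{s_0\le v\le s}\big[\beta(s-v)+a(s)-a(v)\big].$$
An upward increment is at most the oscillation of $a$, because $\beta<0$. For a downward increment from $s_1$ to $s_2$, shift the maximizing $v$ at $s_1$ by $s_2-s_1$. This gives $Q_j(s_2)\ge Q_j(s_1)-C\psi(\Delta s)$.

In both cases $Q_j$ is regular on $J_j$. By (12) and the Lipschitz bound on $W_j$, so is $W_j$. ∎

### A.3 Queue Movement over Long Intervals

For $z\in[0,B+2]^{\text{routes}}$, let $\Pi(z)$ be the Euclidean projection of $z$ onto $\mathcal C$. The Lagrange dual of this projection is to minimize
$$F(\lambda)=\tfrac12\big|[z-A^\top\lambda]^+\big|^2+c\cdot\lambda\qquad\text{over }\lambda\ge0.$$
Let $\Lambda(z)$ be the set of minimizers. We first study an idealized system with $z$ fixed, and then compare the network with it.

**Lemma 4.** Let $R$ be lower triangular with diagonal $c$ and entries bounded by $C$, and assume $\xi^\top R\xi\ge c_-|\xi|^2/4$ for all $\xi$. Suppose a continuous path $\lambda:[t_1,t_2]\to[0,1]^M$ satisfies
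$$R\lambda(t)=R\lambda(t_1)+\int_{t_1}^t(Ay-c)\,ds+Z(t)+w(t),\qquad y=[z-A^\top\lambda+v]^+.\tag{14}$$
Here $|v|,|w|\le\epsilon$. Each $Z_j$ is continuous and nondecreasing, starts at zero, and increases only when $\lambda_j=0$. Then for $\theta\ge0$, on $[t_1+\theta,t_2]$ both $\operatorname{dist}(\lambda,\Lambda(z))$ and $\operatorname{osc}\lambda$ are at most $C(\epsilon+e^{-\theta/C})$.

*Proof.* Write $\mathcal C=\{y:Gy\le b\}$, where $G$ stacks $A$ on minus the identity and $b=(c,0)$. Put
$$y^*=\Pi(z),\qquad\eta=(\lambda,[A^\top\lambda-z]^+),\qquad d=\operatorname{dist}(\lambda,\Lambda(z)).$$
By a *multiplier* we mean a vector $\eta^*\ge0$ with $G^\top\eta^*=z-y^*$ and $\eta^*\cdot(b-Gy^*)=0$. The set $\Lambda(z)$ consists of the first blocks of the multipliers. Since $\min F=z\cdot y^*-|y^*|^2/2$, expansion gives
$$E:=F(\lambda)-\min F=\tfrac12|z-G^\top\eta-y^*|^2+\eta\cdot(b-Gy^*).\tag{15}$$

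*Step 1: $d^2\le CE$ whenever $E$ is bounded by a constant.* There is $\rho_0>0$ such that, at any point of $\mathcal C$, the constraints with slack at most $\rho_0$ are simultaneously tight somewhere in $\mathcal C$. This holds because $\mathcal C$ is compact and there are finitely many sets of constraints. Let $P$ be this set of constraints at $y^*$, and let $\tilde y\in\mathcal C$ make them tight.

Consider the system
$$\eta'\ge0,\qquad\eta'=0\text{ outside }P,\qquad G^\top\eta'=z-y^*.$$
Multipliers solve it. For any solution, $\eta'\cdot(b-Gy^*)=(z-y^*)\cdot(\tilde y-y^*)$. This value does not depend on $\eta'$, so it is zero. Thus every solution is a multiplier.

By (15), $\eta$ violates the system by at most $\sqrt{2E}+E/\rho_0$. Hoffman's theorem [17] states that the distance to the nonempty solution set of a linear system is at most a constant times the violation, with a constant depending only on the coefficient matrix. Step 1 follows.

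*Step 2: the distance bound.* Because $R$ is triangular, the reflection in (14) can be solved one coordinate at a time by the one-dimensional reflection formula. The resulting map is Lipschitz in the supremum norm. Picard iteration gives a Lipschitz solution with $v=w=0$ from any starting point. By Gronwall's inequality, this solution and a solution of (14) differ after time $s$ by at most $Ce^{Cs}(\text{initial distance}+\epsilon)$.

Consider a solution with $v=w=0$, started in $[0,1]^M$ at time zero. Almost everywhere,
$$R\dot\lambda=-\nabla F+\dot Z,\qquad\dot Z\cdot\lambda=\dot Z\cdot\dot\lambda=0.$$
Hence $\dot E=-\dot\lambda^\top R\dot\lambda\le-|\dot\lambda|^2/C$. For the nearest minimizer $\lambda^*$, convexity gives
$$E\le(\dot Z-R\dot\lambda)\cdot(\lambda-\lambda^*)\le C|\dot\lambda|\,d.$$
Together these give $\dot E\le-E^2/(Cd^2)$ as long as $d>0$.

Minimizers are rest points, so $d\le Cd(0)$ on $[0,1]$. Integrating the last inequality gives $E(1)\le Cd(0)^2$. Step 1 also gives $\dot E\le-E/C$. Therefore $d(s)\le Cd(0)e^{-s/C}$.

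Return to (14), and compare with such a solution over a sufficiently long constant time $s_0$. We obtain $d(t+s_0)\le d(t)/2+C\epsilon$, and $d(t+s)\le C(d(t)+\epsilon)$ for $s\le s_0$. Iteration proves the distance bound.

*Step 3: the oscillation bound.* The set $\Lambda(z)$ need not be a point, so we must exclude movement along it. Choose $\epsilon_1=C(\epsilon+e^{-\theta/C})\ge\epsilon$ so that $\eta(t)$ is within $\epsilon_1$ of a multiplier for all $t\ge t_1+\theta$.

If a coordinate of $\eta(t)$ exceeds $\epsilon_1$, its constraint is tight at $y^*$. If it is a link coordinate, that $Z_j$ is locally constant. If it is a route coordinate, then $y_i(t)=y_i^*=0$.

Let $\beta\ge\epsilon_1$. Suppose that on some subinterval, the coordinates in a set $P'$ stay above $\epsilon_1$ and all others stay at most $\beta$. We claim that
$$\operatorname{osc}\eta\le C\beta\quad\text{on this subinterval}.\tag{16}$$
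An increment satisfies $|G^\top\Delta\eta|\le C\epsilon_1$. It is therefore within $C\beta$ of a vector $(\xi,\xi')$ that is supported on $P'$ and lies in the kernel of $G^\top$. The latter means that $A^\top\xi=\xi'$. By the preceding paragraph, $\xi\cdot\Delta Z=0$ and
$$\xi\cdot(Ay-c)=\xi\cdot A(y-y^*)=\xi'\cdot(y-y^*)=0.$$
Thus (14) gives $\xi\cdot R\Delta\lambda=\xi\cdot\Delta w$. It follows that $c_-|\xi|^2/4\le C\beta|\xi|$, which proves (16).

Finally, we show by induction on $n$ that $\operatorname{osc}\eta\le C_n'\epsilon_1$ on any subinterval where at most $n$ coordinates visit $[0,\epsilon_1]$. The case $n=0$ is (16).

For $n\ge1$, put $\beta=(C_{n-1}'+2)\epsilon_1$. The bound (16) applies until one of these $n$ coordinates is first at least $\beta$. From then on, as long as that coordinate exceeds $\epsilon_1$, the induction hypothesis applies and keeps it at least $2\epsilon_1$. By continuity it never returns to $\epsilon_1$. So the induction hypothesis covers the rest of the subinterval. Taking $n$ to be the number of coordinates completes the proof. ∎

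**Lemma 5.** In the network, for $t_1\le t_2\le\sigma$ and $t\le\sigma$,
$$\operatorname{osc}_{[t_1,t_2]}\lambda\le C\Big(\operatorname{osc}_{[t_1-C\ell^2,\,t_2]}z+\nu\sqrt{t_2-t_1+\ell^2}\Big),\tag{17}$$
$$\operatorname{dist}\big(\lambda(t),\Lambda(z(t))\big)+|y(t)-\Pi(z(t))|\le C\ell^{-3}.\tag{18}$$

*Proof.* Fix $[t_1,t_2]$. Let $\Omega$ and $\zeta$ be the oscillations of $\lambda$ and $z$ on $[t_1-m_0,t_2]$, and put $\bar y=y(t_2)$. We verify (14) with $z=z(t_2)$ and
$$\epsilon=C\big(\kappa\Omega+\zeta+\nu\sqrt{1+t_2-t_1}\big).$$

Let $t\in[t_1,t_2]$. By Lemma 3, $W_j(s)=\lambda_j(t)+O(\kappa\omega(t)+\nu)$ whenever $0\le t-s\le C\kappa$. With (13), this gives the second equation of (14).

Let $Z_j$ be the cumulative unused capacity of link $j$. Count the data that has been sent on routes through $j$ but has not yet left $j$:
$$Q_j(t)+\sum_{i\ni j}\big[Y_i(t)-Y_i(u_i)\big]=\int_0^t(Ay-c)_j\,ds-N_j(t)+Z_j(t),\qquad\text{where }\phi_{ij}(u_i)=t.$$
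The lag $t-u_i$ is a sum of upstream waiting times and is at most $C\kappa$. Also $y=\bar y+O(\Omega+\zeta+\nu)$ on $[u_i,t]$. Hence
$$Y_i(t)-Y_i(u_i)=\bar y_i\sum_{j'\in i,\ j'<j}\lambda_{j'}(t)+O(\kappa\Omega+\zeta+\nu).$$
Subtracting the values at $t_1$ gives the first equation of (14). The matrix has $R_{jj}=c_j$ and $R_{jj'}=\sum_iA_{ji}A_{j'i}\bar y_i$ for $j'<j$. It satisfies
$$R+R^\top=\operatorname{diag}(2c-A\bar y)+A\operatorname{diag}(\bar y)A^\top.$$
Lemma 3 gives $A\bar y\le\frac32c$ for small $\kappa$. So $R$ meets the hypotheses of Lemma 4.

Apply Lemma 4 on $[t_1-\theta,t_2]$, with $\theta=C\ell$ chosen so that $e^{-\theta/C}\le\nu$. Write $J'=[t_1-\theta-m_0,t_2]$. For small $\kappa$,
$$\operatorname{osc}_{[t_1,t_2]}\lambda\le\tfrac12\operatorname{osc}_{J'}\lambda+C\big(\operatorname{osc}_{J'}z+\nu\sqrt{|J'|}\big).$$
Iterating $\ell$ times, and using $2^{-\ell}\le\nu$, proves (17).

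Now take the interval $[t-\theta,t]$. By (17) and the slow variation of $z$, its value of $\epsilon$ is $O(\ell^{-3})$. The distance bound of Lemma 4 gives (18), since $\Pi(z)=[z-A^\top\lambda^*]^+$ for every $\lambda^*\in\Lambda(z)$. ∎

### A.4 Proof of Proposition 1

At a time up to $\sigma$, put $y^*=\Pi(z)$ and $a=z-y^*$. Then $a\ge0$, because $z\ge0$. By (3) and (18),
$$x_i-y_i\le-\min(a_i,y_i^*)+C/\ell.$$

The point $y^*$ maximizes $a\cdot y$ over $\mathcal C$. So $a\cdot y^*\ge c_-\max_ia_i$, and some route has $a_iy_i^*\ge|a|/C$. Since $a$ and $y^*$ are bounded, this route has $a_i\ge|a|/C$ and $y_i^*\ge|a|/C$. Therefore $\sum_ia_i\min(a_i,y_i^*)\ge|a|^2/C$.

As a function of $z$, the quantity $|a|^2/2$ has the 1-Lipschitz gradient $a$. By (11), its change in one slot is at most
$$\frac1S\Big(-\frac{|a|^2}C+\frac{C|a|}\ell\Big)+\frac C{S^2}.$$
This is negative when $|a|$ exceeds a suitable constant times $1/\ell$. Initially $a=0$, and $|a|$ moves by $O(1/S)$ per slot. Hence $|a|\le C/\ell$ up to $\sigma$.

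Every $\lambda^*\in\Lambda(z)$ satisfies $c\cdot\lambda^*=a\cdot y^*\le C/\ell$. By (18), $|\lambda|\le C/\ell<\kappa$ up to $\sigma$. So $\sigma=T'$. In the original units, $Q_j\le CV/\ell=C\sqrt T$. The bounds on $y$ and $z$ were shown in A.1. ∎

### A.5 Proof of Lemma 2

Composition with a nondecreasing map does not increase the 2-variation. We also use the product rule $\|ab\|\le\sup|a|\,\|b\|+\sup|b|\,\|a\|$.

**Lemma 6.** Let $a,b,e$ be real functions bounded by $C$, with 2-variation at most $\rho$, where $\rho\ge1$. Suppose that $a$ and $b$ have total variation at most $T^2$, that $e$ is $T^2$-Lipschitz, and that $t+e(t)$ is nondecreasing. Then
$$\Big|\int_0^{T'}a(t)\,\big[b(t+e(t))-b(t)\big]\,dt\Big|\le C\ell\rho^2.$$

*Proof.* Put
$$\beta(t)=\int_t^{t+e(t)}b(s)\,ds=e(t)\int_0^1b(t+\theta e(t))\,d\theta.$$
Each map $t+\theta e(t)$ is nondecreasing, so $\|\beta\|\le C\rho$. Differentiating $\beta$ shows that the integral in the statement equals
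$$\int a\,d\beta-\int a(t)\,b(t+e(t))\,de(t).$$

Both terms have the form $\int u\,dv$, with $u,v$ bounded and $\|u\|,\|v\|\le C\rho$. The left Riemann sum on $T^5$ equal intervals approximates such an integral to within $O(1)$.

We now use Young's deletion argument [13]. Deleting an interior point $t_m$ changes the sum by
$$\big(u(t_m)-u(t_{m-1})\big)\big(v(t_{m+1})-v(t_m)\big).$$
If there are $n$ interior points, the Cauchy–Schwarz inequality provides one for which this change is at most $\|u\|\|v\|/n$ in absolute value. Deleting all interior points therefore costs at most $C\ell\rho^2$. The remaining term is $O(1)$. ∎

*Proof of Lemma 2.* For an interval $J\subseteq[0,T']$, let $J^+$ be its extension to the left by $C\ell^2$. The increment of $\lambda$ over $J$ satisfies
$$|\Delta\lambda|^2\le C\min(1,|J|)\,(\operatorname{osc}_{J^+}z)^2+C\ell^2\nu^2|J|.$$
For $|J|\ge1$ this follows from (17). For $\delta\le|J|<1$ it follows from Lemma 3, using (17) to bound $\omega$ and noting that $\nu^4\le\ell^2\nu^2|J|$. For $|J|<\delta$ it follows from Lipschitz continuity.

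Sum this bound over a partition. Group the intervals shorter than 1 by the unit interval containing their right endpoint. Each group has total length at most 2. The extensions of the groups and of the long intervals cover each point $O(\ell^2)$ times, so they split into $O(\ell^2)$ families of disjoint intervals. Since $\nu^2T'=1$,
$$\|\lambda\|^2\le C\ell^2(1+\|z\|^2).$$

Interpolate $\tau_i$ linearly between slot boundaries, and keep $p_i=t-\tau_i$. By monotonicity, (13) now holds at all times. Linear interpolation does not increase the 2-variation. We have $\|N_j\|\le1$, and errors of size $O(\delta)$ at $T+1$ points have 2-variation $O(\delta\sqrt T)=O(1)$. So (12), (13) and $y=[z-p]^+$ show that $W_j$, $p_i$ and $y_i$ have 2-variation $O(\rho)$, where
$$\rho^2=\ell^2(1+\|z\|^2).$$
The same holds for the shift
$$e_{ij}(t)=\phi_{ij}(\tau_i(t))-t=-p_i(t)+\sum_{j'\in i,\ j'<j}W_{j'}\big(\phi_{ij'}(\tau_i(t))\big).$$

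Write $\approx$ for equality up to $O(\ell\rho^2)$, with all integrals over $[0,T']$. We apply Lemma 6 three times. Its polynomial regularity bounds hold because there are $T$ slots and all rates are bounded.

First take $(a,b,e)=(p_i,y_i,-\theta p_i)$ and average over $\theta\in[0,1]$. This gives
$$\sum_i\int p_iy_i\approx\sum_i\int\big[Y_i(t)-Y_i(\tau_i(t))\big]\,dt\approx\sum_j\int Q_j.$$
The last step holds because, by (13), the bracket is the data in flight on route $i$ up to $O(\delta)$.

Next take $(a,b,e)=(1,N_j,W_j)$. By (12),
$$\int Q_j\approx c_j\int W_j.$$

Finally take $(a,b,e)=(1,W_j,e_{ij})$. By (13),
$$\int p_i\approx\sum_{j\in i}\int W_j.$$

Combining the three relations,
$$\int p\cdot(y^\circ-y)\approx\sum_j(Ay^\circ-c)_j\int W_j\le0.$$
Each $p_i$ has total variation $O(T')$. So replacing the integral on the left by $\delta$ times the sum over slots costs $O(\delta T')=O(1)$. Multiplying by $V$ proves the lemma. ∎
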